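# Combinatorial Multi-Armed Bandits with Fairness Constraints: A Short Analysis with One Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhuang, Liu, Xu and Lau (2025) introduced the CMF algorithm for combinatorial bandits with a concave objective and a minimum selection fraction for every arm. Their main theorem asserts asymptotic fairness and regret $\mathcal O(L\sqrt{mNT\ln(NT/\delta)})$. We give a proof from two short lemmas. The first follows one squared distance along an arbitrary run, and the second applies the inequalities of Azuma and Bernstein. The proof needs no duality theorem, online-learning regret theorem, strictly feasible point or negative correlation. We also clarify the constant in the bound. For the printed reward estimate, the bound holds with a constant that depends on the fairness quotas, and this dependence cannot be removed. If the sign of the confidence term follows the dual variable, the constant is absolute for $L\ge1$.

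## 1. Introduction

In a fair combinatorial multi-armed bandit (MAB), a learner pulls at most $m$ of $N$ arms in each of $T$ rounds. It wants to maximize a concave $L$-Lipschitz function of its average reward, and it owes each arm $i$ a fraction $\xi_i$ of the rounds. Such quotas arise when the arms are clients that share a channel or advertisers that share an audience.

The CMF algorithm of Chen et al. (2025) maintains a fractional selection, a vector of queues for the quotas, and a scalar dual variable for the objective. Their Theorem 3 takes the parameters $V=\sqrt T$ and $\alpha=1$. It states that, with probability $1-\delta$, CMF meets the quotas asymptotically and
$$\mathrm{Reg}_T=\mathcal O\Big(L\sqrt{mNT\ln\tfrac{NT}{\delta}}\Big).\tag{1}$$
The published proof uses nine lemmas and imports results on Fenchel duality, online convex optimization (OCO) and negatively correlated rounding.

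We treat the three variables as one point and follow its squared distance to a target. The target consists of the optimal selection, empty queues, and the negated slope of the objective *at the average reward that the run actually collects*. With this choice, the distance falls in every round by $\mathrm{Reg}_T/T$, up to step-size and estimation errors. Our contributions are as follows.

- We obtain both fairness and regret from one deterministic calculation (Lemma 1) and one concentration argument (Lemma 2). No lemma of Chen et al. is used.
- We need fewer hypotheses. The quotas may exhaust the capacity, concavity need not be strict, and any unbiased feasible rounding is allowed.
- Chen et al. do not specify what the constant in (1) may depend on, so we treat both readings. With an instance-dependent constant, we prove (1) for their printed estimate. With an absolute constant, (1) is false as printed (Proposition 1). We prove it for $L\ge1$ after one sign correction, and for all $L>0$ if $V$ is also rescaled.

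## 2. Related Work

Li, Liu and Ji (2019) enforce minimum selection fractions by combining confidence bounds with virtual queues. Liu, Xu, Wang and Fang (2022) treat general linear constraints. Both papers have linear objectives. Agrawal and Devanur (2014) handle concave objectives, either by solving an optimistic program in each round or by running OCO on a dual variable. Our sign correction is their rule for choosing between upper and lower confidence bounds. Sankararaman and Slivkins (2018) add randomized rounding to the optimistic approach. These results concern other algorithms. The only analyses of CMF that we know are in Chen et al. (2025) and its preliminary version (Xu, Liu, Lau, & Li, 2020).

The ingredients of our argument are classical. Telescoping a squared distance is the method of Zinkevich (2003), which Mahdavi, Jin and Yang (2012) apply to primal and dual variables together. Inequality (9) below is a drift-plus-penalty bound in the style of Yu, Neely and Wei (2017), and a version of it appears in Lemma 5 of Chen et al. Our treatment of the scalar variable follows the auxiliary-variable technique of Neely (2010, 2014). Choosing its comparator in hindsight is implicit in Agrawal and Devanur (2014).

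Reading the constraint violation off the final potential is also familiar (Neely, 2010; Sinha & Vaze, 2024). Wei, Yu and Neely (2019) and Yu, Lee and Lee (2026) study constrained OCO without strict feasibility. What we add is the assembly of these ideas into a short proof for CMF, together with the treatment of its one-sided estimate.

## 3. System Model

Let $1\le m\le N$ be integers. The reward vectors $\boldsymbol r(t)\in[0,1]^N$ are i.i.d. over rounds, with unknown mean $\boldsymbol\mu$. Define
$$\Omega=\Big\{\boldsymbol x\in[0,1]^N:\sum_i x_i\le m\Big\}.$$
In round $t$ the learner chooses $\boldsymbol Y(t)\in\Omega\cap\{0,1\}^N$ and then sees $r_i(t)$ for the arms with $Y_i(t)=1$. Its total reward is $R=\sum_{t=1}^T\boldsymbol Y(t)\cdot\boldsymbol r(t)$. The quota vector satisfies $\boldsymbol\xi\in\Omega$ and $\xi_{\min}=\min_i\xi_i>0$.

**Assumption 1.** *The objective $f$ is concave and $L$-Lipschitz on $[0,m]$, where $L>0$. It need not be monotone.*

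Let $\boldsymbol x^*$ maximize $f(\boldsymbol x\cdot\boldsymbol\mu)$ over $\{\boldsymbol x\in\Omega:\boldsymbol x\ge\boldsymbol\xi\}$, and write $z^*=\boldsymbol x^*\cdot\boldsymbol\mu$. A time-varying fractional benchmark can be replaced by its average, so this is the benchmark of Chen et al. The regret is
$$\mathrm{Reg}_T=T\big(f(z^*)-f(R/T)\big).$$

All norms are Euclidean. We repeatedly use that, for $\boldsymbol u,\boldsymbol v\in\Omega$ and $\boldsymbol a\in[0,1]^N$,
$$0\le\boldsymbol u\cdot\boldsymbol a\le m,\qquad\|\boldsymbol u-\boldsymbol v\|^2\le\sum_i(u_i+v_i)\le2m.\tag{2}$$

## 4. The CMF Algorithm

### 4.1 Estimation of the Reward

Define
$$n_i(t)=1+\sum_{\tau=1}^{t-1}Y_i(\tau),\qquad
\bar\mu_i^t=\frac{\sum_{\tau=1}^{t-1}Y_i(\tau)r_i(\tau)}{n_i(t)},\qquad
w_i^t=2\sqrt{\frac{\gamma\bar\mu_i^t}{n_i(t)}}+\frac{2\gamma}{n_i(t)}.$$
We consider two rules for the estimate $\hat{\boldsymbol\mu}^t\in[0,1]^N$. The second uses the dual variable $\theta_t$ defined below.

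- The **printed rule** is Eq. (13) of Chen et al.: $\hat\mu_i^t=\max\{0,\bar\mu_i^t-w_i^t\}$.
- The **signed rule** is the same when $\theta_t\ge0$, and takes $\hat\mu_i^t=\min\{1,\bar\mu_i^t+w_i^t\}$ when $\theta_t<0$.

### 4.2 Selection Algorithm

CMF starts from $\boldsymbol Q(1)=\boldsymbol0$, $\theta_1=L$, and the indicator $\boldsymbol x(0)$ of a uniformly random set of $m$ arms. Let $\Pi_\Omega$ be the projection onto $\Omega$. In round $t=1,\dots,T$ it computes
$$\boldsymbol x(t)=\Pi_\Omega\Big(\boldsymbol x(t-1)-\alpha\big(V\theta_t\hat{\boldsymbol\mu}^t-\boldsymbol Q(t)\big)\Big),\tag{3}$$
$$\boldsymbol Q(t+1)=\max\{\boldsymbol0,\ \boldsymbol Q(t)+\boldsymbol\xi-\boldsymbol x(t)\},\tag{4}$$
$$\theta_{t+1}=\theta_t+\eta(z_t-y_t),\tag{5}$$
where
$$z_t=\boldsymbol x(t)\cdot\hat{\boldsymbol\mu}^t,\qquad y_t\in\arg\max_{0\le y\le m}\big(f(y)+\theta_ty\big).$$
It then pulls a random $\boldsymbol Y(t)\in\Omega\cap\{0,1\}^N$ whose mean, given the past, is $\boldsymbol x(t)$. Chen et al. use the rounding of Gandhi, Khuller, Parthasarathy and Srinivasan (2006). We need no further property of it.

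Two details of the original description have to be fixed. First, (5) is their gradient step on $f^*(\theta)-\theta z_t$, where $f^*(\theta)=\max_y(f(y)+\theta y)$. Following Agrawal and Devanur (2014), we maximize over the range of possible rewards. Over all $y\ge0$, a strictly concave $L$-Lipschitz $f$ has no maximizer at the initial value $\theta=L$.

Second, their theorem leaves $\eta$ open, and its proof invokes the $\mathcal O(\sqrt T)$ regret of online gradient descent. We use the standard step size for that bound.

## 5. Theoretical Results

**Theorem 1.** *Let $\delta\in(0,1)$. Run CMF with $V=\sqrt T$, $\alpha=1$, $\eta=L/(m\sqrt T)$ and $\gamma=3\ln(5NT/\delta)$. Put*
$$K=8m(LV+1)+2\gamma,\qquad B=15L\sqrt{\gamma mNT}+2mT/V.$$
*With probability at least $1-\delta$, the following hold.*

*(a) Under either rule, for every arm $i$ and every $t\le T$,*
$$\frac1t\sum_{\tau=1}^tY_i(\tau)\ge\xi_i-\sqrt{K/t}.$$

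*(b) Under the signed rule, $\mathrm{Reg}_T\le B$.*

*(c) Under the printed rule,*
$$\mathrm{Reg}_T\le B+29Lm\sqrt{\gamma T/\xi_{\min}}+8LmK/\xi_{\min}^2.$$

Part (a) is asymptotic fairness, since the shortfall at $t=T$ is $\mathcal O(T^{-1/4})$. Using $\delta/(2T^2)$ at horizon $T$ makes it hold for all horizons at once.

Part (b) gives $\mathrm{Reg}_T\le17L\sqrt{\gamma mNT}$ when $L\ge1$, which is (1) with an absolute constant. The proof works for every $V>0$, and $V=\sqrt T/L$ gives the same bound for all $L>0$.

Part (c) gives (1) with a constant that depends only on $L$, $m$ and $\xi_{\min}$. To see this, use $\gamma\le\sqrt{\gamma T}$ when $\gamma\le T$, and the trivial bound $\mathrm{Reg}_T\le LmT$ otherwise.

### 5.1 Lyapunov-drift Analysis

The first lemma involves no probability. Write $b_t=\theta_t\,\boldsymbol x^*\cdot(\hat{\boldsymbol\mu}^t-\boldsymbol\mu)$.

**Lemma 1.** *On every run, with arbitrary estimates in $[0,1]^N$, we have $|\theta_t|\le2L$ and*
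$$\sum_{\tau=1}^t\big(\xi_i-x_i(\tau)\big)\le Q_i(t+1)\le\sqrt{4m(LV+1)t}\tag{6}$$
*for all $i$ and $t\le T$. Moreover,*
$$\mathrm{Reg}_T+\frac{\|\boldsymbol Q(T+1)\|^2}{2V}\le\frac{2mT}V+3Lm\sqrt T+\sum_{t=1}^Tb_t+L\Big|\sum_{t=1}^Tz_t-R\Big|.\tag{7}$$

*Proof.* If $\theta_t>L$, then $y_t=m\ge z_t$. If $\theta_t<-L$, then $y_t=0\le z_t$. So outside $[-L,L]$ the step (5) never points away from zero. Every step has length at most $\eta m\le L$, and hence $|\theta_t|\le2L$.

A projection $\boldsymbol p=\Pi_\Omega(\boldsymbol u-\boldsymbol g)$ satisfies $(\boldsymbol u-\boldsymbol g-\boldsymbol p)\cdot(\boldsymbol x^*-\boldsymbol p)\le0$, so
$$\|\boldsymbol p-\boldsymbol x^*\|^2-\|\boldsymbol u-\boldsymbol x^*\|^2\le2(\boldsymbol u-\boldsymbol p)\cdot(\boldsymbol x^*-\boldsymbol p)\le2\boldsymbol g\cdot(\boldsymbol x^*-\boldsymbol p).\tag{8}$$
Apply this to (3). Also square (4), using (2), $\boldsymbol Q(t)\ge\boldsymbol0$ and $\boldsymbol\xi\le\boldsymbol x^*$. The results are
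$$\begin{aligned}
\|\boldsymbol x(t)-\boldsymbol x^*\|^2-\|\boldsymbol x(t-1)-\boldsymbol x^*\|^2&\le2\big(V\theta_t\hat{\boldsymbol\mu}^t-\boldsymbol Q(t)\big)\cdot(\boldsymbol x^*-\boldsymbol x(t)),\\
\|\boldsymbol Q(t+1)\|^2-\|\boldsymbol Q(t)\|^2&\le2\boldsymbol Q(t)\cdot(\boldsymbol x^*-\boldsymbol x(t))+2m.
\end{aligned}$$
The queue terms on the right cancel in the sum. Thus $\Psi_t=\|\boldsymbol x(t-1)-\boldsymbol x^*\|^2+\|\boldsymbol Q(t)\|^2$ satisfies
$$\Psi_{t+1}-\Psi_t\le2V\theta_t(\boldsymbol x^*\cdot\hat{\boldsymbol\mu}^t-z_t)+2m.\tag{9}$$
The right side is at most $4LmV+2m$, and $\Psi_1\le2m$. Hence $\Psi_{t+1}\le4m(LV+1)t$, which gives the second inequality of (6). The first follows by iterating (4).

For (7), let $s\in[-L,L]$ be a one-sided derivative of $f$ at $R/T$. By concavity,
$$f(y)\le f(R/T)+s(y-R/T)\qquad(0\le y\le m).\tag{10}$$
The number $s$ depends on the whole run, which is harmless because the run is fixed. Define
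$$\Phi_t=\frac{\Psi_t}{2V}+\frac{(\theta_t+s)^2}{2\eta},\qquad\varepsilon=\frac mV+\frac{\eta m^2}2.$$
Then
$$\begin{aligned}
\Phi_{t+1}-\Phi_t-\varepsilon
&\le\theta_t(\boldsymbol x^*\cdot\hat{\boldsymbol\mu}^t-z_t)+(\theta_t+s)(z_t-y_t)&&\text{by (9) and (5)}\\
&=b_t+\theta_t(z^*-y_t)+s(z_t-y_t)\\
&\le b_t+f(y_t)-f(z^*)+s(z_t-y_t)&&\text{by the choice of }y_t\\
&\le b_t-\mathrm{Reg}_T/T+s(z_t-R/T)&&\text{by (10).}
\end{aligned}$$
Sum over $t$. Since $\Phi_{T+1}\ge\|\boldsymbol Q(T+1)\|^2/(2V)$ and
$$\Phi_1+T\varepsilon\le\frac{m(T+1)}V+\frac{2L^2}\eta+\frac{\eta m^2T}2\le\frac{2mT}V+3Lm\sqrt T,$$
we obtain (7). □

### 5.2 Bandit Analysis

Let $\ell=\gamma/3=\ln(5NT/\delta)>1$. We use two textbook inequalities.

- **Azuma (1967).** A sum of $t$ martingale differences, each at most $c$ in absolute value, exceeds $c\sqrt{2\ell t}$ with probability at most $e^{-\ell}$.
- **Bernstein** (see Boucheron, Lugosi, & Massart, 2013, Chapter 2). A sum $S$ of $k$ i.i.d. variables in $[0,1]$ with mean $\nu$ satisfies $|S-k\nu|\le\sqrt{2\ell k\nu}+\ell$ with probability at least $1-2e^{-\ell}$.

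**Lemma 2.** *Under either rule, with probability at least $1-\delta$, for all $i$ and $t\le T$,*
$$|\bar\mu_i^t-\mu_i|\le w_i^t,\qquad|\hat\mu_i^t-\mu_i|\le5\sqrt{\gamma/n_i(t)},\tag{11}$$
$$\sum_{\tau=1}^t\big(x_i(\tau)-Y_i(\tau)\big)\le\sqrt{\gamma t},\tag{12}$$
$$\Big|\sum_{\tau=1}^Tz_\tau-R\Big|\le12\sqrt{\gamma mNT}.\tag{13}$$

*Proof.* Pulls are chosen before rewards are seen. So the successive samples of arm $i$, continued past round $T$ if necessary, are i.i.d. Apply Bernstein's inequality to the sum $S$ of the first $n-1$ samples, for every arm and every $n\le T$. Outside an event of probability $2NTe^{-\ell}$, each deviation $d=|S-n\mu_i|$ satisfies
$$d\le\sqrt{2\ell(S+d)}+\ell+1\le\sqrt{2\ell S}+d/2+3\ell.$$
Here we used $n\mu_i\le S+d$ and $\sqrt{2\ell d}\le\ell+d/2$. Thus $d\le2\sqrt{\gamma S}+2\gamma$, and dividing by $n=n_i(t)$ gives the first part of (11). With $u=\sqrt{\gamma/n_i(t)}$, the second part follows from
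$$|\hat\mu_i^t-\mu_i|\le\min\{1,2w_i^t\}\le\min\{1,4u+4u^2\}\le5u.$$

Azuma's inequality gives (12) outside an event of probability $NTe^{-\ell}$.

For (13), write
$$z_t-\boldsymbol Y(t)\cdot\boldsymbol r(t)=\Big[(\boldsymbol x(t)-\boldsymbol Y(t))\cdot\hat{\boldsymbol\mu}^t+\boldsymbol Y(t)\cdot(\boldsymbol\mu-\boldsymbol r(t))\Big]+\boldsymbol Y(t)\cdot(\hat{\boldsymbol\mu}^t-\boldsymbol\mu).$$
The brackets are martingale differences bounded by $2m$. Outside an event of probability $2e^{-\ell}$, their sum is at most $2m\sqrt{\gamma T}\le2\sqrt{\gamma mNT}$ in absolute value.

Let $k_i$ be the total number of pulls of arm $i$, so that $\sum_ik_i\le mT$. At the $j$-th pull, $n_i(t)=j$. By (11) and Cauchy–Schwarz, the remaining terms contribute at most
$$5\sqrt\gamma\sum_i\sum_{j=1}^{k_i}j^{-1/2}\le10\sqrt\gamma\sum_i\sqrt{k_i}\le10\sqrt{\gamma mNT}$$
in absolute value. The failure probabilities total at most $5NTe^{-\ell}=\delta$. □

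*Proof of Theorem 1.* Work on the event of Lemma 2. Adding (6) and (12) gives (a), because $\sqrt a+\sqrt b\le\sqrt{2a+2b}$. Substituting (13) into (7) gives
$$\mathrm{Reg}_T+\frac{\|\boldsymbol Q(T+1)\|^2}{2V}\le B+\sum_{t=1}^Tb_t.\tag{14}$$

Under the signed rule, (11) gives $\theta_t(\hat\mu_i^t-\mu_i)\le0$ for every $i$. So $b_t\le0$, which proves (b).

Under the printed rule, the quotas supply the exploration. Each round $t\le4K/\xi_{\min}^2$ has $b_t\le2Lm$. In every later round, (a) gives $n_i(t)\ge\sum_{\tau\le t}Y_i(\tau)\ge\xi_{\min}t/2$, so (11) gives $b_t\le10Lm\sqrt{2\gamma/(\xi_{\min}t)}$. Summing, with $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $20\sqrt2<29$, proves (c). □

### 5.3 Connection with Previous Results

The proof is now complete. The table shows what takes the place of each part of the original argument.

| Chen et al. (2025) | This paper |
|---|---|
| Fenchel duality and an imported OCO regret bound (their Lemmas 1 and 10) | The tangent (10) and one square in $\Phi_t$ |
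| A proximal reformulation and an imported strong-convexity lemma (their Lemmas 3 and 5) | The projection inequality (8) |
| A second drift bound at a strictly feasible point, and an induction on the queues (their Lemmas 6 and 7) | Summation of (9) |
| Concentration for negatively correlated rounding (their Lemmas 8 and 9) | Azuma's inequality on whole rounds, which suffices since $m\le\sqrt{mN}$ |

**The constant in (1).** Step (b) of their Eq. (66) multiplies $\hat{\boldsymbol\mu}^t\le\boldsymbol\mu$ by $\theta_t$, which is valid only for $\theta_t\ge0$. The signed rule repairs this step, and part (c) bounds the cost of leaving it unrepaired. The next example shows that the dependence on $\xi_{\min}$ in (c) cannot be removed. It also shows that, for $V=\sqrt T$, an absolute constant in (1) requires a lower bound on $L$.

**Proposition 1.** *Let $T\ge9$, $N=2$, $m=1$, $\boldsymbol r(t)=(0,1)$, $\xi_1=\xi_2=T^{-4}$ and $f(y)=L\ln(1+y)$. Run CMF as in Theorem 1, and suppose that the printed rule is used or that $L\le T^{-4}$. Then $\mathrm{Reg}_T\ge LT/2$ with probability at least $1/3$.*

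*Proof.* With probability $1/2$ we have $\boldsymbol x(0)=(1,0)$. Condition on this. Every $\boldsymbol v$ satisfies $(\Pi_\Omega\boldsymbol v)_2\le\max\{v_2,0\}$, since otherwise lowering that coordinate would give a closer point of $\Omega$. Also, $Q_2(t)\le T\xi_2=T^{-3}$.

Suppose arm 2 has not been pulled before round $t$. Then $V|\theta_t|\hat\mu_2^t\le2T^{-3}$, because $\hat\mu_2^t=0$ in the first case and $|\theta_t|\le2T^{-4}$ in the second. The same holds in all earlier rounds, so (3) gives $x_2(t)\le3tT^{-3}\le3T^{-2}$.

Arm 2 is therefore never pulled with conditional probability at least $1-3/T\ge2/3$. In that event $R=0$ and $\mathrm{Reg}_T=LT\ln(2-T^{-4})\ge LT/2$. □

**The rate of fairness.** Their theorem claims no rate, but its proof bounds the queues by $\mathcal O(\sqrt T)$ when $\sum_i\xi_i<m$. Inequality (14) recovers this up to a logarithmic factor, even when $\sum_i\xi_i=m$.

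Let $q=\|\boldsymbol Q(T+1)\|$ and let $B'$ be the bound in (b) or (c). We showed that $\mathrm{Reg}_T+q^2/(2V)\le B'$. By (6), the average $\bar{\boldsymbol x}$ of the $\boldsymbol x(t)$ falls short of the quotas by at most $\sqrt Nq/T$ in total. Raise its deficient coordinates to their quotas. If the sum now exceeds $m$, lower the others toward their quotas until it equals $m$. This produces a fair point of $\Omega$ and changes the mean reward by at most $\sqrt Nq/T$.

By Azuma's inequality, $L|R-T\bar{\boldsymbol x}\cdot\boldsymbol\mu|\le Lm\sqrt{\gamma T}\le B'$ outside a further event of probability $\delta$. The optimality of $\boldsymbol x^*$ then gives $\mathrm{Reg}_T\ge-L\sqrt Nq-B'$. Hence $q^2\le2VL\sqrt Nq+4VB'$, and so $q\le2VL\sqrt N+2\sqrt{VB'}$. By (6) and (12), the final shortfall on a fixed instance is $\mathcal O(\sqrt{\gamma/T})$ with probability at least $1-2\delta$.

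## 6. Conclusions and Future Works

The fairness and regret guarantees of CMF follow from one quadratic potential, centered with the help of the tangent at the realized average reward. The reward estimate enters only through the last two terms of (7), so the same calculation covers both the printed and the signed rule. We have not treated the knapsack extension of Chen et al. (their Theorem 4). There the projection set changes from round to round, and it would be natural to try the same potential, since (8) needs only that each set contain the benchmark.
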